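# Keeping Outliers out of Fair k-center Summaries

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-center summary stands in for a whole dataset, so it matters whether its centers are genuine. Algorithms for clustering with $z$ outliers bound the radius and the number of removed points, but not the number of outliers that become centers. We ask how small this number can be made when $(1+\epsilon)z$ points may be removed.

Without quotas, and given a bound on the radius of the inliers, the optimal expected number is $(\sqrt{1+\epsilon}-\sqrt{\epsilon})^2k\pm2$. We attain it in polynomial time together with a 2-approximation. The optimal probability of selecting no outlier is $\Theta_\epsilon\big((1-\epsilon^\epsilon/(1+\epsilon)^{1+\epsilon})^k\big)$, and it is attained in $O(nk)$ time. Under group quotas, both bounds hold with a 3-approximation for outliers that are far from the inliers. Outliers that hide among the inliers behave differently. Under proportional quotas for two groups, a vanishing fraction of the data can capture a $1-2\sqrt\sigma$ fraction of the summary, where $\sigma<1/4$ is the fraction of points that may be removed. This bound is also tight.

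## 1 Introduction

Fair $k$-center clustering summarizes a dataset by $k$ of its points, subject to a quota for each demographic group (Kleindessner et al., 2019; Jones et al., 2020). Amagata (2024) studied this problem with outliers, on the grounds that a summary made of outliers is a poor training set. His algorithm runs in $O(nk)$ time and removes $(1+\epsilon)z$ points. It succeeds whenever all of its samples are inliers, which is shown to happen with probability at least $(1-\frac zn)(\frac{\epsilon}{1+\epsilon})^{k-1}$.

The objective of that problem does not capture its motivation. It lets an algorithm leave outliers uncovered, but it does not stop the algorithm from selecting them. If corrupted records happen to be well placed, or carry a group label that the quotas call for, an optimal solution uses them. We therefore ask: *how many outliers must a good summary contain, and how does fairness change this number?* To our knowledge, this question has not been studied, even without quotas.

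### 1.1 Preliminary

Let $P$ be a set of $n$ points in a metric space, partitioned into groups $P_1,\dots,P_m$ with integer quotas $k_1,\dots,k_m$. Let $k\ge2$ and $z\ge1$, let $\epsilon>0$ be rational, and put $s=(1+\epsilon)z<n$. We write $x(A)=\sum_{p\in A}x_p$ and $a_+=\max\{a,0\}$.

**Definition 1** (Fair set). *A set $S\subseteq P$ is fair if $|S|\le k$ and $|S\cap P_i|\le k_i$ for every $i$. The quotas are proportional if $k_i=\lceil k|P_i|/n\rceil$.*

Fair sets are the independent sets of a matroid, which we assume to have rank $k$. The case $m=1$ is called *vanilla*. Let $r^*$ be the least radius within which some fair set covers all but $z$ points.

The outliers form a hidden set $Z\subseteq P$ with $|Z|\le z$, and the other points are inliers. The set $Z$ may depend on the algorithm, but not on its random bits. It is *$r$-admissible* if some fair set $S^*\subseteq P\setminus Z$ covers $P\setminus Z$ within radius $r$.

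**Definition 2** (Outlier models). *In the promised model, the input includes a radius $r$, and $Z$ is any $r$-admissible set. In the agnostic model, $Z$ is any set of at most $z$ points, and $r$ denotes $r^*$, which is not given.*

The promised model contains the setting of Amagata (2024), where a guess $r\ge r^*$ is given and $Z$ is the set removed by an optimal solution.

**Definition 3** (Validity and contamination). *A summary $S$ is $\lambda$-valid if it is fair and at most $s$ points are farther than $\lambda r$ from it. Its contamination is $|S\cap Z|$. A center $c\in S$ is remote if $dist(c,P\setminus Z)>r$, and $\mathrm{rem}(S)\le|S\cap Z|$ is the number of remote centers.*

An algorithm is $\lambda$-valid if its output always is. Throughout, $\lambda\ge1$.

### 1.2 Accurate Clustering Cannot Keep Outliers Out

One might hope that a sufficiently accurate clustering algorithm avoids outliers automatically. In fact, high accuracy forces it to select them.

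**Claim 1.** *Let $m=1$ and let $z$ be a multiple of $k$. For every $\lambda$, there is an instance of the promised model with the following properties.*

*(i) Every deterministic $\lambda$-valid algorithm has $|S\cap Z|=k$ for some admissible $Z$.*

*(ii) If $\lambda<2$, every randomized $\lambda$-valid algorithm has $\mathbb E|S\cap Z|\ge\frac{z}{z+k}k$ for some admissible $Z$.*

Thus both randomization and a factor of 2 in the radius are necessary, whatever the running time. Proofs not given in the main text are in Appendix A.

### 1.3 Our Contribution

**Expected contamination.** We determine the optimum up to an additive constant. Define

$$
\kappa=\begin{cases}(\sqrt{1+\epsilon}-\sqrt\epsilon)^2&\text{in the promised model,}\\ \max_{0\le x\le1}x(1-\epsilon x)&\text{in the agnostic model.}\end{cases}
$$

The second value is $1-\epsilon$ for $\epsilon\le1/2$, and $1/(4\epsilon)$ otherwise.

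**Theorem 1.** *The following hold in each model.*

*(i) There is a polynomial time algorithm that, for $m=1$, is 2-valid and has $\mathbb E|S\cap Z|\le\kappa k+2$. For arbitrary groups and quotas, it is 3-valid and has $\mathbb E\,\mathrm{rem}(S)\le\kappa k+2$.*

*(ii) For all $k,\epsilon,\lambda$, there are vanilla instances, with $z$ and $n/z$ arbitrarily large, on which every $\lambda$-valid algorithm has $\mathbb E\,\mathrm{rem}(S)\ge\kappa k-2$ for some $Z$ allowed by the model.*

The factors 2 and 3 match the best ones for clustering with no contamination guarantee. Improving on 3 is NP-hard even without outliers (Thejaswi, 2026).

**Probability of an outlier-free summary.** Put $\eta=\epsilon^\epsilon/(1+\epsilon)^{1+\epsilon}$.

**Theorem 2.** *The following hold in the promised model.*

*(i) There is an $O(nk)$ time algorithm that, with probability at least $\frac{\epsilon}{1+\epsilon}(1-\eta)^k$, returns a 3-valid summary with no remote center. For $m=1$, this summary is 2-valid and disjoint from $Z$.*

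*(ii) For all $k,\epsilon,\lambda$, there are vanilla instances, with $z$ and $n/z$ arbitrarily large, on which every algorithm, for some admissible $Z$, returns a $\lambda$-valid summary with no remote center with probability at most $e\,\frac{1+\epsilon}{\epsilon}(1-\eta)^k$.*

Since $\eta<\frac1{1+\epsilon}$, the base $1-\eta$ exceeds the base $\frac\epsilon{1+\epsilon}$ obtained by Ding et al. (2019), Amagata (2024), and Forster et al. (2026). Part (i) uses Amagata's sampling rule. What is new is its sharp analysis, and the fact that no algorithm has a better base.

**The cost of fairness.** Under quotas, the bounds above count only remote centers. The next theorem shows that this restriction is necessary. Put $\sigma=s/n$.

**Theorem 3.** *Under proportional quotas, the following hold in each model.*

*(i) Let $k\le z$ and $\sigma\le1/4$, and let $n\ge12k$ be a multiple of $k(k-1)$. For every $\lambda$, there is an instance with two groups on which every $\lambda$-valid algorithm has, for some $Z$ allowed by the model,*
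$$\mathbb E|S\cap Z|\ge\Big(1-\frac kz\Big)\big((1-2\sqrt\sigma)k-2\big).$$

*(ii) For any number of groups, a polynomial time 6-valid algorithm has*
$$\mathbb E|S\cap Z|\le\Big(1-\frac{4(s-z)}n\Big)_+k+\frac{kz}n+4.$$

*(iii) Let $m=2$, $\delta=\sqrt{z/n}$, and $3\delta\le\sigma\le1/4$. A polynomial time 6-valid algorithm has*
$$\mathbb E|S\cap Z|\le\big(1-2\sqrt{\sigma-3\delta}+2\delta\big)k+1.$$

Suppose that $1\ll k\ll z\ll n$. For fixed $\epsilon$, outliers capture a $\kappa$ fraction of a vanilla summary, but almost all of a fair one. For fixed $\sigma$, they capture a $(1-2\sqrt\sigma)_+$ fraction with two groups. With two or more groups, their share can be made to vanish if and only if $\sigma\ge1/4$.

For a numerical example, take the default parameters of Amagata (2024): $k=100$, $z=200$, and $\epsilon=9$. Theorem 1 gives fewer than 5 outliers in a vanilla summary, in expectation. Theorem 2 raises the guaranteed success probability from about $3\times10^{-5}$ to $0.017$. By Theorem 3, two groups with $n=990{,}000$ can force more than 44 outliers into the summary, in expectation.

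## 2 Related Work

**Clustering with outliers.** Charikar et al. (2001) gave a 3-approximation for the vanilla problem, and Chakrabarty et al. (2020) gave a 2-approximation. Under a matroid constraint, the factor 7 of Chen et al. (2016) was improved to 3 by Harris et al. (2019) and by Chakrabarty and Negahbani (2019). These guarantees concern coverage only, and Claim 1(i) applies to the deterministic algorithms that achieve them.

We use several ideas from this line of work. Selecting representatives in order of a fractional coverage value is taken from the last two papers. Computing a distribution over solutions by round-or-cut follows Anegg et al. (2020), whose distributions control the probability that a point is *covered*. Rounding along an edge of a polytope to meet one budget is standard (Grandoni et al., 2014).

**Greedy sampling.** Bhaskara et al. (2019) sample uniformly among the uncovered points. Amagata (2024) adds the rule of stopping when $s$ points remain, followed by a matching step. Ding et al. (2019) instead sample among the $s$ farthest points, and Forster et al. (2026) implement that method on graphs. When all outliers are very distant, the latter rule avoids them with probability exactly $(1-\frac zn)(\frac\epsilon{1+\epsilon})^{k-1}$. Theorem 2 therefore separates the two rules exponentially.

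**Similar phenomena in other problems.** Panaitescu-Liess et al. (2024) showed that group robustness methods in supervised learning can amplify poisoned samples. The quantity $\eta$ arises from a related ratio of binomial coefficients in exponential time approximation (Esmer et al., 2022). Our threshold $1/4$ comes from $\max_x x(1-x)$, as does the $3/4$ coverage bound for proportional committees (Elkind et al., 2022).

## 3 Our Algorithms

The first two algorithms select well-separated points and then match them to groups, as in Jones et al. (2020) and Amagata (2024).

Call $N\subseteq P$ *separated* if its points are pairwise more than $2r$ apart. Join $v\in N$ to group $i$ if $P_i$ has a point within distance $r$ of $v$. A set $A\subseteq N$ is *matchable* if $|A|\le k$ and its points can be assigned to groups joined to them, with at most $k_i$ assigned to group $i$. The matchable sets form a truncated transversal matroid, whose rank function we denote by $\mathrm{rk}$.

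Given such an assignment, replace each $v\in A$ by a point of its assigned group within distance $r$. The replacements are distinct because $N$ is separated, so they form a fair set $S(A)$. For $m=1$, we take $S(A)=A$.

**Fact 1.** *Let $N$ be separated.*

*(a) If $Z$ is $r$-admissible, then $N\setminus Z$ is matchable.*

*(b) If $A\subseteq N$ is matchable and covers all but $s$ points within radius $2r$, then $S(A)$ is 3-valid (2-valid if $m=1$), and $\mathrm{rem}(S(A))\le|A\cap Z|$.*

*Proof.* For (a), each point of $N\setminus Z$ has a center of $S^*$ within distance $r$, and these centers are distinct. For (b), validity follows from the triangle inequality, and the replacement of an inlier is not remote. □

### 3.1 Fairness Satisfaction and Expected Contamination

We view the choice of $S$ as a game against the choice of $Z$. A vector $f$ gives the probability that each point is an outlier. A vector $g$ gives the probability that a reference solution removes it. Let

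$$K_0=\{(f,g)\in[0,1]^P\times[0,1]^P: f(P)\le z,\ g(P)\le z\},$$

with the additional constraint $f=g$ in the promised model. Algorithm 1 either refutes $(f,g)$ or finds a good response to it.

**Algorithm 1: RESPOND.** Input: $(f,g)\in K_0$ and $r$.

1. Set $h=g+\epsilon f$, $T=P$, and $N=\varnothing$.
2. While $T\ne\varnothing$, add to $N$ a point $v\in T$ minimizing $h_v$. Delete from $T$ all points within distance $2r$ of $v$, and let $w_v$ be their number.
3. If some $X\subseteq N$ violates $\sum_{v\in X}(1-g_v)\le\mathrm{rk}(X)$, return this *rank inequality*.
4. Otherwise, return the set $A$ given by Lemma 1.

We use three standard results.

- The convex hull of the independent sets of a matroid is $Q=\{x\ge0:x(X)\le\mathrm{rk}(X)\text{ for all }X\}$. It admits polynomial time separation. Its adjacent vertices differ by adding, deleting, or exchanging one element (Schrijver, 2003, Chapter 40).
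- For a polytope with polynomial time separation and inequalities of polynomial size, optimal vertices and convex decompositions into vertices can be computed in polynomial time (Grötschel et al., 1988, Chapter 6).
- Suppose a routine answers every rational point with an inequality that the point violates, of size bounded by a polynomial independent of the point. Then the ellipsoid method collects an infeasible system of such inequalities in polynomially many calls (same chapter).

**Lemma 1.** *If step 3 finds no violation, we can compute in polynomial time a matchable set $A\subseteq N$ with $w(A)\ge n-s$ and $f(A)<\kappa k+1$.*

*Proof.* Put $u_v=1-g_v$ and $\pi_v=(1-h_v)_+$ for $v\in N$. Since $u\in Q$ and $0\le\pi\le u$, we have $\pi\in Q$. Every point $p$ deleted with $v$ has $h_p\ge h_v$, so

$$w\cdot\pi\ge\sum_{v\in N}w_v(1-h_v)\ge n-h(P)\ge n-s.$$

Next we show that $f_v\pi_v\le\kappa u_v$. In the promised model, $f_v=1-u_v$, and

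$$f_v(1-h_v)=(1-u_v)\big((1+\epsilon)u_v-\epsilon\big)=\kappa u_v-\big(\sqrt{1+\epsilon}\,u_v-\sqrt\epsilon\big)^2.$$

In the agnostic model, $u_v\le1$ gives

$$f_v(1-h_v)=f_v(u_v-\epsilon f_v)\le u_vf_v(1-\epsilon f_v)\le\kappa u_v.$$

In both cases, summing over $N$ gives $f\cdot\pi\le\kappa\,u(N)\le\kappa k$.

Let $x$ be a vertex of $Q\cap\{w\cdot x\ge n-s\}$ minimizing $f\cdot x$. Then $f\cdot x\le\kappa k$. Only one constraint was added to $Q$, so $x$ is a vertex of $Q$ or lies on an edge of $Q$. Hence $x=\gamma\mathbf 1_A+(1-\gamma)\mathbf 1_{A'}$ for matchable sets $A,A'$, possibly equal, with $0<\gamma\le1$, $w(A)\ge w(A')$, and $|A\setminus A'|\le1$. It follows that $w(A)\ge n-s$ and

$$f(A)=f\cdot x+(1-\gamma)\big(f(A)-f(A')\big)<\kappa k+1.\qquad\square$$

*Proof of Theorem 1(i).* Let $B=\lceil\kappa k\rceil+1$, and run the ellipsoid method on $(f,g)$. If the query is outside $K_0$, return a violated constraint of $K_0$. Otherwise, run Algorithm 1 and return either its rank inequality or the inequality $f(A)\ge B$. By Lemma 1, the query violates the returned inequality in every case. All coefficients lie in $\{0,\pm1\}$, and all constants are integers of magnitude $O(n)$. We thus obtain an infeasible system in polynomial time.

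Let $K$ be the subset of $K_0$ satisfying the collected rank inequalities, and let $\mathcal F$ be the family of collected sets $A$. Infeasibility means that $\min_{A\in\mathcal F}f(A)<B$ for every $(f,g)\in K$. If $K\ne\varnothing$, the minimax theorem gives a distribution $\mu$ on $\mathcal F$ such that

$$\mathbb E_{A\sim\mu}f(A)\le B\le\kappa k+2\qquad\text{for all }(f,g)\in K.\tag{1}$$

Both $K$ and $\mathcal F$ have explicit descriptions of polynomial size, so linear programming finds $\mu$. We draw $A\sim\mu$ and return $S(A)$.

By Fact 1(a), the indicator of any $r$-admissible set satisfies every rank inequality. In the promised model, therefore, $(\mathbf 1_Z,\mathbf 1_Z)\in K$, and (1) gives $\mathbb E|A\cap Z|\le\kappa k+2$.

In the agnostic model, run the procedure with each pairwise distance, including zero, in place of $r$. Use the least one for which $K\ne\varnothing$. This radius is at most $r^*$, because an $r^*$-admissible set exists. No constraint of $K$ links $f$ to $g$, so (1) applies to $f=\mathbf 1_Z$ for every $Z$ with $|Z|\le z$.

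In both models, Fact 1(b) completes the proof. □

### 3.2 Success Probability

We now work in the promised model.

**Algorithm 2: SAMPLE** (after Amagata, 2024).

1. Set $T=P$ and $A=\varnothing$.
2. While $|T|>s$ and $|A|<k$, add a uniformly random $v\in T$ to $A$, and delete from $T$ all points within distance $2r$ of $v$.
3. If $|T|\le s$ and $A$ is matchable, return $S(A)$. Otherwise, report failure.

Sampling and building the graph between $A$ and the groups take $O(nk)$ time. Each point is within distance $r$ of at most one member of $A$, so this graph has at most $n$ edges. Matching by at most $k$ augmentations also takes $O(nk)$ time.

Partition the inliers into at most $k$ *reference clusters* according to their nearest center in $S^*$. Sampling an inlier deletes all that remains of its reference cluster. Hence, if $A\cap Z=\varnothing$, step 2 ends with $|T|\le s$, and Fact 1 gives the summary required by Theorem 2(i). It remains to prove the following lemma.

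**Lemma 2.** $\Pr[A\cap Z=\varnothing]\ge\frac\epsilon{1+\epsilon}(1-\eta)^k$.

The earlier analysis charges each step as though only $\epsilon z$ inliers remained. Our potential accounts for the fact that the number of remaining inliers keeps falling, so it cannot stay near $\epsilon z$ throughout.

*Proof.* Consider an ideal process that samples uniformly from $T\setminus Z$ until this set is empty. It has at most $k$ steps. Let $T_t$ be the set $T$ after $t$ steps. Put $I_t=|T_t\setminus Z|$, $W_t=I_t-I_{t+1}$, and $L(u)=\ln(1+z/u)$.

Let $\tau$ be the first $t$ with $|T_t|\le s$. A sequence of inliers stopped at $\tau$ has probability $\prod_{t<\tau}1/I_t$ in the ideal process and $\prod_{t<\tau}1/|T_t|$ in Algorithm 2. Moreover, $|T_t|\le I_t+z$, so $I_t>\epsilon z$ for $t<\tau$. Taking expectations in the ideal process and using Jensen's inequality,

$$\Pr[A\cap Z=\varnothing]=\mathbb E\prod_{t<\tau}\frac{I_t}{|T_t|}\ge\exp\Big(-\mathbb E\sum_{t:\,I_t>\epsilon z}L(I_t)\Big).\tag{2}$$

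*The potential.* Let $\theta=-\ln(1-\eta)$ and $u^*=z(1-\eta)/\eta$. Then $L(u^*)=\theta$, and $u^*>\epsilon z$ because $\eta<1/(1+\epsilon)$. An antiderivative of $L$ is $uL(u)+z\ln(u+z)$. It equals $z\ln(z/\eta)$ at $\epsilon z$, and $\theta u^*+z\ln(z/\eta)$ at $u^*$. Therefore

$$\int_{\epsilon z}^{u^*}L(u)\,du=\theta u^*.\tag{3}$$

Define $\ell(u)=0$ for $u\le\epsilon z$, and $\ell(u)=\max\{L(u),\theta\}$ otherwise. Let $\psi(u)=\frac1u\int_0^u\ell$, with $\psi(0)=0$.

We have $\psi=0$ on $[0,\epsilon z]$, and (3) gives $\psi=\theta$ on $[u^*,\infty)$. Between these intervals, $u\psi(u)=\theta u^*-\int_u^{u^*}L\le\theta u$, so $\psi'=(\ell-\psi)/u\ge0$. Thus $\psi$ is nondecreasing and $0\le\psi\le\theta$.

*One step.* Condition on the first $t$ steps, and suppose that $I=I_t>0$. Write $j=k-t$ and $W=W_t$. The remaining inliers lie in at most $j$ reference clusters. Sampling from a cluster with $a$ remaining points gives $W\ge a$. As in the Caro–Wei bound, each cluster therefore contributes at most $1/I$ to $\mathbb E[1/W]$, so $\mathbb E[I/W-j]\le0$.

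Let $X_t=\frac1W\int_{I-W}^I\ell$. By the definition of $\psi$,

$$X_t+(j-1)\psi(I-W)-j\psi(I)=\Big(\frac IW-j\Big)\big(\psi(I)-\psi(I-W)\big).$$

The first factor on the right is decreasing in $W$ and has nonpositive mean. The second is nondecreasing in $W$ and nonnegative. By Chebyshev's association inequality, their product has nonpositive mean. Summing over the steps gives

$$\mathbb E\sum_tX_t\le k\psi(I_0)\le k\theta.$$

*Conclusion.* Every $X_t$ is nonnegative, and $X_t\ge L(I_t)$ whenever $I_{t+1}\ge\epsilon z$. At most one step has $I_t>\epsilon z>I_{t+1}$, and for that step $L(I_t)\le\ln(1+1/\epsilon)$. The expectation in the exponent of (2) is thus at most $k\theta+\ln(1+1/\epsilon)$. □

### 3.3 Contamination under Proportional Quotas

Given any matroid on $P$, one can find in polynomial time an independent set that covers $n-z$ points within three times the optimal radius (Harris et al., 2019; Chakrabarty and Negahbani, 2019). Apply this to the fair sets, and extend the result to a fair set $S_0$ of size $k$.

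Partition the points within distance $3r^*$ of $S_0$ into clusters $C_1,\dots,C_k$ around its centers, with each center in its own cluster. Each cluster has diameter at most $6r^*$. Let $C_0$ contain the other points, so that $|C_0|\le z$.

*Proof of Theorem 3(ii).* Put $\alpha=(1-4(s-z)/n+4/k)_+$. If $\alpha\ge1$, the claimed bound is at least $k$, and we return $S_0$. Assume that $\alpha<1$.

For $j\ge1$, call $C_j$ *light* if $|C_j|<n/k$, and *heavy* otherwise. Let $Y$ consist of all $y\in[0,1]^P$ satisfying

$$y(P)=k,\qquad y(P_i)\le k_i,\qquad y(C_j)\le1\ \ (C_j\text{ light}),\qquad y(C_j)\ge1\ \ (C_j\text{ heavy}).$$

Define $\Lambda(y)=\sum_{C_j\text{ light}}|C_j|(1-y(C_j))$. An integral $y\in Y$ describes a fair set that covers all but $z+\Lambda(y)$ points within radius $6r^*$.

Since the quotas are proportional, $y^\circ=\alpha\mathbf 1_{S_0}+(1-\alpha)\frac kn\mathbf 1_P$ lies in $Y$. It satisfies

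$$\Lambda(y^\circ)=(1-\alpha)\sum_{C_j\text{ light}}|C_j|\Big(1-\frac{k|C_j|}n\Big)\le(1-\alpha)\frac n4\le s-z-\frac nk.$$

We must round $y^\circ$ so that its marginals are preserved and *every* outcome is valid. The polytope $Y$ describes flows of value $k$ in the following network. There is an arc from a source to each of $C_0,\dots,C_k$, a unit-capacity arc for each point from its cluster to its group, and an arc from each group to a sink. All bounds are integers, so the vertices of $Y$ are integral.

Adjacent vertices of a flow polytope differ by a multiple of one simple undirected cycle. Every cycle here contains a unit-capacity arc, so the multiple is one. The cycle uses either no source arc, or two source arcs in opposite directions. Hence $\Lambda$ differs by less than $n/k$ between adjacent vertices.

Decompose $y^\circ$ into vertices of $Y\cap\{\Lambda=\Lambda(y^\circ)\}$. Each of them is a vertex of $Y$ or lies on an edge of $Y$. In the latter case, decompose it into the endpoints of that edge. We obtain a distribution on fair sets with mean $y^\circ$, and every outcome has $\Lambda<\Lambda(y^\circ)+n/k\le s-z$. A sample $S$ is therefore 6-valid, and

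$$\mathbb E|S\cap Z|=y^\circ(Z)\le\alpha k+kz/n,$$

which implies the claimed bound. □

### 3.4 Discussion

**What the exponential factor is needed for.** Amagata (2024, Section 3.3) attributes the exponentially small success probability to computational hardness. Validity alone can be achieved deterministically in polynomial time, by the algorithms cited in Section 3.3. Theorem 2 shows that exponential decay is unavoidable for validity *together with* the absence of outliers. The obstacle is lack of information: the same input admits many equally plausible sets $Z$.

**Returning exactly $k$ centers.** Our summaries have at most $k$ centers. Under proportional quotas, including $m=1$, the vector $\frac kn\mathbf 1_P$ is a convex combination of fair sets of size $k$. Draw one independently, and use its points to extend $S$ to size $k$ by matroid augmentation. This adds at most $kz/n$ to the expected contamination. It multiplies the probability in Theorem 2(i) by at least $1-kz/n$.

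**Limitations.** Theorem 1 uses the ellipsoid method and does not give linear time. For $m\ge3$ and $\sigma<1/4$, Theorem 3 locates the limiting contaminated fraction only between $1-2\sqrt\sigma$ and $1-4\sigma$. These values differ by a factor of $1+2\sqrt\sigma\le2$. We have not optimized the radius factor 6.

## 4 Conclusion

We determined how many outliers an approximate $k$-center summary must contain, and how likely it can be to contain none. Group quotas change neither answer for outliers that are far from the data. For outliers that resemble the data, proportional quotas can force almost the whole summary to be contaminated. In the worst case, avoiding this effect altogether requires permission to remove a quarter of the dataset.

## References

Amagata, D. (2024). Fair k-center clustering with outliers. In *AISTATS*, pages 10–18.

Anegg, G., Angelidakis, H., Kurpisz, A., and Zenklusen, R. (2020). A technique for obtaining true approximations for k-center with covering constraints. In *IPCO*, pages 52–65.

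Bhaskara, A., Vadgama, S., and Xu, H. (2019). Greedy sampling for approximate clustering in the presence of outliers. *NeurIPS*, 32.

Chakrabarty, D., Goyal, P., and Krishnaswamy, R. (2020). The non-uniform k-center problem. *ACM Transactions on Algorithms*, 16(4).

Chakrabarty, D. and Negahbani, M. (2019). Generalized center problems with outliers. *ACM Transactions on Algorithms*, 15(3).

Charikar, M., Khuller, S., Mount, D. M., and Narasimhan, G. (2001). Algorithms for facility location problems with outliers. In *SODA*, pages 642–651.

Chen, D. Z., Li, J., Liang, H., and Wang, H. (2016). Matroid and knapsack center problems. *Algorithmica*, 75(1):27–52.

Ding, H., Yu, H., and Wang, Z. (2019). Greedy strategy works for k-center clustering with outliers and coreset construction. In *ESA*.

Elkind, E., Faliszewski, P., Igarashi, A., Manurangsi, P., Schmidt-Kraepelin, U., and Suksompong, W. (2022). The price of justified representation. In *AAAI*.

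Esmer, B. C., Kulik, A., Marx, D., Neuen, D., and Sharma, R. (2022). Faster exponential-time approximation algorithms using approximate monotone local search. In *ESA*.

Forster, S., Nazari, Y., Rao K. N., R., and Skarlatos, A. (2026). Faster randomized and deterministic k-clustering on graphs. *arXiv:2607.07615*.

Grandoni, F., Ravi, R., Singh, M., and Zenklusen, R. (2014). New approaches to multi-objective optimization. *Mathematical Programming*, 146:525–554.

Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Harris, D. G., Pensyl, T., Srinivasan, A., and Trinh, K. (2019). A lottery model for center-type problems with outliers. *ACM Transactions on Algorithms*, 15(3).

Jones, M., Nguyen, H., and Nguyen, T. (2020). Fair k-centers via maximum matching. In *ICML*, pages 4940–4949.

Kleindessner, M., Awasthi, P., and Morgenstern, J. (2019). Fair k-center clustering for data summarization. In *ICML*, pages 3448–3457.

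Panaitescu-Liess, M.-A., Kaya, Y., Zhu, S., Huang, F., and Dumitras, T. (2024). Like oil and water: Group robustness methods and poisoning defenses may be at odds. In *ICLR*.

Schrijver, A. (2003). *Combinatorial Optimization: Polyhedra and Efficiency*. Springer.

Thejaswi, S. (2026). On the hardness of approximation of the fair k-center problem. *arXiv:2602.16688*.

## A MISSING PROOFS

In the lower bounds for randomized algorithms, we fix the input and draw $Z$ at random. The output is then independent of $Z$, and a bound on the average over $Z$ holds for some fixed $Z$.

A *pile instance* is a partition of $P$ into piles. Distinct points are at distance 1 within a pile and at distance $\lambda+1$ otherwise. For $r=1$, a summary covers a pile within radius $\lambda r$ if and only if it has a center there. A center in a pile contained in $Z$ is remote. We write $k'=k-1$.

### A.1 Proof of Claim 1

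Take $k$ stars at mutual distance $\lambda+2$. Each has $z/k+1$ hubs and more than $s+1$ leaves. Within a star, two leaves are at distance 2, and all other pairs are at distance 1. Set $r=1$. A $\lambda$-valid summary has exactly one center in each star.

For (i), let $Z$ be the output of the algorithm. Every star keeps a hub outside $Z$, so $Z$ is admissible.

For (ii), every center must be a hub. Let $Z$ contain all hubs except one uniformly random hub in each star. Then $Z$ is admissible, and each hub belongs to $Z$ with probability $z/(z+k)$. □

### A.2 Proof of Theorem 1(ii)

**Promised model.** Let $b\ge1$ be an integer and let $z$ be any multiple of $b$. Take one arbitrarily large pile and $k'+b$ small piles of size $z/b$. Let $Z$ be the union of $b$ uniformly random small piles. Exactly $k$ piles remain, so $Z$ is 1-admissible.

A valid summary misses at most $b+\lfloor\epsilon b\rfloor$ small piles, so it meets at least $k'-\epsilon b$ of them. Therefore $\mathbb E\,\mathrm{rem}(S)\ge\varphi(b)$, where

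$$\varphi(x)=\frac{x(k'-\epsilon x)}{k'+x}=x-\frac{(1+\epsilon)x^2}{k'+x}.$$

For $x^*=(\sqrt{1+1/\epsilon}-1)k'$, we have $\varphi(x^*)=\kappa k'$. Since $\varphi'\le1$ on $[0,\infty)$, the choice $b=\lfloor x^*\rfloor$ gives $\varphi(b)\ge\kappa k'-1\ge\kappa k-2$. If this choice is $b=0$, the same inequality shows that the claimed bound is nonpositive.

**Agnostic model.** Let $1\le b\le k'$. Take one arbitrarily large pile, $k'$ small piles of size $z/b$, and $z$ singleton piles. Then $r^*=1$.

Every summary misses at least $z-k$ singletons. A valid summary therefore misses at most $\lfloor\epsilon b+kb/z\rfloor$ small piles, which equals $\lfloor\epsilon b\rfloor$ for large $z$. Let $Z$ be the union of $b$ uniformly random small piles. Then

$$\mathbb E\,\mathrm{rem}(S)\ge b(1-\epsilon b/k').$$

As a function of real $b\in[0,k']$, the right side has maximum $\kappa k'$ and derivative at most 1. Rounding its maximizer down gives the bound as before. □

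### A.3 Proof of Theorem 2(ii)

Let $b^*=k\eta/(1-\eta)$, so that $(1-\eta)^k=(1+b^*/k)^{-k}\ge e^{-b^*}$. If $b^*<1$, the claimed bound exceeds 1. Otherwise, use the first instance of Appendix A.2 with $b=\lfloor b^*\rfloor$. Put $j=\lfloor\epsilon b\rfloor$. Since $\eta<1/(1+\epsilon)$, we have $\epsilon b^*<k$ and hence $j\le k'$.

A valid summary misses at most $b+j$ small piles. It has no remote center only if these include all $b$ piles of $Z$. This has probability at most

$$q=\binom{b+j}{b}\Big/\binom{b+k'}{b}=\prod_{i=j+1}^{k'}\frac i{i+b}.$$

Define

$$D(x)=\int_{\epsilon x}^k\ln\Big(1+\frac xu\Big)du=k\ln\Big(1+\frac xk\Big)+x\ln\frac{\eta(k+x)}x.$$

The integrand decreases in $u$, and $\epsilon b<j+1\le\epsilon b+1$. Thus

$$-\ln q\ge\int_{j+1}^k\ln\Big(1+\frac bu\Big)du\ge D(b)-\ln\Big(1+\frac1\epsilon\Big).$$

Since $\eta(k+b^*)=b^*$, we have $D(b^*)=-k\ln(1-\eta)$. For $x\in[b,b^*]$,

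$$D'(x)=\ln\frac{\eta(k+x)}x\le\ln\frac{b^*}{b}\le1.$$

Hence $D(b)\ge-k\ln(1-\eta)-1$, which gives $q\le e\,\frac{1+\epsilon}\epsilon(1-\eta)^k$. □

### A.4 Proof of Theorem 3(i)

Put $a=\lceil k\sqrt\sigma\rceil$ and $\nu=\lfloor z/k'\rfloor$. Note that $1\le a\le\lceil k/2\rceil\le k'$. Take $k'$ small piles, each with $an/(kk')$ points of group 2 and $\nu+1$ points of group 1. All remaining points belong to group 1 and form one further pile. This pile is nonempty because

$$|P_1|=\frac{(k-a)n}k\ge\frac n3\ge z+k>k'(\nu+1).$$

The proportional quotas are $k_1=k-a$ and $k_2=a$.

In each small pile, put all points of group 1 into $Z$ except a uniformly random one. Then $|Z|\le z$. We can take centers of group 2 in $a$ small piles, and inlier centers of group 1 in the other $k-a$ piles. So $Z$ is 1-admissible. In particular $r^*\le1$, and validity in the agnostic model implies validity for $r=1$.

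A valid summary misses at most $skk'/(an)\le k\sqrt\sigma$ small piles. At most $a$ small piles contain a center of group 2. The number of small piles containing a center of group 1 is therefore at least

$$k'-k\sqrt\sigma-a\ge(1-2\sqrt\sigma)k-2.$$

Each such center belongs to $Z$ with probability $\nu/(\nu+1)\ge1-k/z$. □

### A.5 Proof of Theorem 3(iii)

Start from $S_0$ and $C_0,\dots,C_k$ of Section 3.3. For $j\ge1$, call group $i$ *rich* in $C_j$ if $|C_j\cap P_i|\ge\delta n/k$. To *assign* $C_j$ to a rich group $i$ is to select a uniformly random point of $C_j\cap P_i$ as its center. Any given point is selected in this way with probability at most $k/(\delta n)$. All assignments together thus contribute at most $zk/(\delta n)=\delta k$ to the expected contamination.

Remove $C_0$ and all clusters with no rich group. They contain at most $z+2\delta n\le3\delta n$ points. We may still remove $\sigma'n$ points, where $\sigma'=\sigma-3\delta$.

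Call a cluster *$i$-only* if $i$ is its only rich group. Suppose first that, for each $i$, at most $k_i$ clusters are $i$-only. Since $k_1+k_2\ge k$, all remaining clusters can be assigned to rich groups within the quotas, and the bound follows.

Otherwise, by symmetry, there are $t>k_2$ clusters that are 2-only. Let their total size be $\beta n$. They contain at most $\delta n$ points of group 1, so $k_2\ge(\beta-\delta)k$. Remove the smallest

$$d=\min\{t-k_2,\ \lfloor t\sigma'/\beta\rfloor\}$$

of these clusters. This removes at most $d\beta n/t\le\sigma'n$ points.

Assign exactly $k_2$ of the other 2-only clusters to group 2, including all of them whose center in $S_0$ belongs to group 2. This is possible because $S_0$ is fair. The remaining $t-d-k_2$ of them keep their centers from $S_0$, which belong to group 1. Assign every other remaining cluster to group 1, which is rich in it. At most $k-k_2\le k_1$ centers belong to group 1, so the summary is 6-valid.

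If any center of $S_0$ is kept, then $d=\lfloor t\sigma'/\beta\rfloor<t$, so $\sigma'<\beta$. The number of kept centers is then at most

$$t\Big(1-\frac{\sigma'}\beta\Big)+1-k_2\le k\Big(1-\frac{\sigma'}\beta-\beta+\delta\Big)+1\le k\big(1-2\sqrt{\sigma'}+\delta\big)+1.$$

Adding $\delta k$ for the assigned clusters gives the claimed bound. □
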